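\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\wh}{\widehat}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\widehat{\mathbf{P}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\ip}[2]{\bigl\langle #1,\,#2\bigr\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Truncated $\sH_2$ Optimality Conditions\\
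for Bilinear Quadratic Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the first-order conditions of Fa{\ss}bender, Gugercin, and Peters for $\sH_2$ optimal model reduction of polynomial bilinear systems with quadratic outputs. As in their theorem, the truncation order and the numbers of inputs and outputs are arbitrary, and the standard Sylvester and Lyapunov equations involved are assumed to be uniquely solvable, which is the case for stable systems. A generating series turns each sequence of Sylvester equations into a single equation. The conditions then follow from one derivative of the $\sH_2$ inner product, without an error system or a constrained optimization problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bilinear quadratic output (BQO) system of order $n$ with $m$ inputs and $p$ outputs has the state-space form
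\begin{subequations}\label{eq:BQO}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
y_j(t)&=(Cx(t))_j+x(t)^TM_jx(t),\qquad j=1,\dots,p,
\end{align}
\end{subequations}
with $A,N_k,M_j\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $C\in\R^{p\times n}$. Only the symmetric part of $M_j$ affects the output, so all quadratic output matrices are taken to be symmetric. We abbreviate \eqref{eq:BQO} as $\sS=(A,B,C,\mathcal N,\mathcal M)$, where $\mathcal N$ and $\mathcal M$ list the $N_k$ and the $M_j$. Model reduction asks for a system $\hS=(\wh A,\wh B,\wh C,\wh{\mathcal N},\wh{\mathcal M})$ of the same form and of order $r\ll n$ whose output stays close to $y$.

Gramian-based conditions for the best such approximation in the $\sH_2$ norm go back to Wilson \cite{Wil70} in the linear case; see also \cite{VGA08}. They are available for bilinear systems \cite{ZL02,BB12}, for linear systems with quadratic outputs \cite{RPGG24}, and for BQO systems \cite{FGPfull}. When bilinear terms are present, they involve generalized Sylvester equations. Flagg and Gugercin \cite{FG15} avoided these for bilinear systems by cutting off the Volterra series after finitely many terms, which gives a so-called polynomial system.

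The corresponding result for polynomial BQO systems with truncation order $K$ is due to Fa{\ss}bender, Gugercin, and Peters \cite[Theorem~4.4]{FGP}. Their proof, the only one we know of, forms an error system of order $n+r$ and treats $K$ coupled Lyapunov equations for it as constraints, each with its own Lagrange multiplier. The Lagrange function is differentiated with respect to the $K$ Gramians and the five kinds of reduced matrices, using gradient rules for block matrices \cite[Proposition~2.2]{FGP}. The blocks of the multipliers are then identified in reverse order.

We replace this by two observations. First, each optimality condition equates an expression in the pair $(\sS,\hS)$ with the same expression in the pair $(\hS,\hS)$. This reflects the symmetry of the $\sH_2$ inner product, and it means that only the mixed term of the error has to be differentiated. Second, if the bilinear term of the Sylvester operator is marked with a variable $z$, the whole sequence of equations becomes one equation. Its derivative is handled in one line, in which the truncation plays no role. Truncating that line at the very end produces the nested sums of \cite{FGP}.

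The contributions of this note are:
\begin{itemize}
\item We prove \cite[Theorem~4.4]{FGP} in this way, for every $K\ge1$ and under the same assumption of unique solvability (Theorem~\ref{thm:main}).
\item We show that the same calculation with $z=1$ gives the untruncated conditions of \cite[Theorem~5.1]{FGPfull}, provided that the generalized equations are uniquely solvable (Remark~\ref{rem:full}).
\end{itemize}
The conditions themselves are not new, and the tools are classical. Reading $\sH_2$ optimality as orthogonality of the error to the variations of the reduced model is the viewpoint of \cite{ML67,GAB08}; see also \cite{MBDG23}. Pairing a Sylvester equation with its adjoint is the principle behind the multipliers of \cite{FGP}, and it is used directly in, e.g., \cite{VGA08} and \cite[Lemma~3.7]{FGPfull}. Sorting Volterra terms by powers of a parameter is standard \cite{Rug81}, and our generating series is a formal version of the Neumann series for generalized Sylvester equations \cite[Theorem~2.1]{JMPR17}. What we add is their combination, with the truncation postponed until after the differentiation.

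Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:system} introduces the matrix equations and the $\sH_2$ error of polynomial BQO systems. Section~\ref{sec:opt} contains the theorem and its proof. No result of \cite{FGP} or \cite{FGPfull} is used in that proof.

\section{Preliminaries}\label{sec:prelim}

For real matrices of equal size we write $\ip{U}{V}=\tr(U^TV)$. A square matrix is stable if its eigenvalues have negative real parts. The operator $Y\mapsto AY+Y\wh A^T$ is invertible if and only if no eigenvalue of $A$ is the negative of an eigenvalue of $\wh A$ \cite[Theorem~4.4.6]{HJ91}. Its adjoint $Y\mapsto A^TY+Y\wh A$ is then invertible as well.

Given matrices $F_1,F_2,\dots$ of equal size, we denote their partial sums by $F^{(i)}=F_1+\dots+F_i$ and their generating series by the bold letter $\mathbf F=\sum_{i\ge1}F_iz^{i-1}$. These are formal power series, so convergence is not an issue. Products, transposes, and $\ip{\cdot}{\cdot}$ are computed with $z$ treated as a real scalar. For $K\ge 1$ we put
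\[
[\mathbf F]_K:=F^{(K)},
\]
that is, we discard $z^K,z^{K+1},\dots$ and then set $z=1$. This operation is linear, and matrices that do not depend on $z$ can be pulled out of it. Multiplying out a product gives
\begin{equation}\label{eq:product}
[\mathbf E\mathbf F]_K=\sum_{a+b\le K+1}E_aF_b=\sum_{i=1}^KE_{K-i+1}F^{(i)},
\qquad
[z\,\mathbf E\mathbf F]_K=\sum_{i=1}^{K-1}E_{K-i}F^{(i)}.
\end{equation}

\section{System theoretical preliminaries}\label{sec:system}

Throughout, $K\ge1$ is fixed, and we assume that
\begin{equation}\label{eq:ass}
\lambda+\mu\neq0\quad\text{whenever each of $\lambda,\mu$ is an eigenvalue of $A$ or of $\wh A$.}
\end{equation}
This says exactly that the standard Sylvester and Lyapunov equations below have unique solutions, as is assumed in \cite{FGP}. It holds if $A$ and $\wh A$ are stable, and it persists under small perturbations.

\subsection{Sylvester and Lyapunov equations}\label{sec:sylv}

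With the pair $(\sS,\hS)$ we associate the matrices $X_i,\Pi_i\in\R^{n\times r}$ defined by
\begin{subequations}\label{eq:XPi}
\begin{align}
AX_1+X_1\wh A^T+B\wh B^T&=0, &
AX_i+X_i\wh A^T+\sum_{k=1}^mN_kX_{i-1}\wh N_k^T&=0,\label{eq:X}\\
A^T\Pi_1+\Pi_1\wh A+G&=0, &
A^T\Pi_i+\Pi_i\wh A+\sum_{k=1}^mN_k^T\Pi_{i-1}\wh N_k&=0,\label{eq:Pi}
\end{align}
\end{subequations}
for $i\ge2$, where
\[
G:=C^T\wh C+2\sum_{j=1}^pM_jX^{(K)}\wh M_j.
\]
For the pair $(\hS,\hS)$, that is, with $A,B,C,N_k,M_j$ replaced by $\wh A,\wh B,\wh C,\wh N_k,\wh M_j$, the equations \eqref{eq:XPi} are Lyapunov equations. We call their solutions $\wh P_i$ and $\Psi_i$ in place of $X_i$ and $\Pi_i$. Likewise, $P_i$ denotes the solution of \eqref{eq:X} for the pair $(\sS,\sS)$. Transposing the equations and using uniqueness shows that $P_i$, $\wh P_i$, and $\Psi_i$ are symmetric. These are the matrices of \cite[(17) and (20)]{FGP}.

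\subsection{The $\sH_2$ error of polynomial BQO systems}\label{sec:error}

Define
\begin{equation}\label{eq:f}
f(\sS,\hS):=\ip{CX^{(K)}}{\wh C}+\sum_{j=1}^p\ip{(X^{(K)})^TM_jX^{(K)}}{\wh M_j},
\end{equation}
and take as the objective function
\begin{equation}\label{eq:J}
\sJ(\hS):=f(\sS,\sS)-2f(\sS,\hS)+f(\hS,\hS).
\end{equation}
Exchanging the two systems in \eqref{eq:X} transposes every $X_i$, so $f$ is symmetric in its two arguments. By Cramer's rule, the $X_i$, and hence $f$, are differentiable functions of the entries of both systems wherever \eqref{eq:ass} holds.

\begin{remark}\label{rem:same}
The function $\sJ$ is the one minimized in \cite[(18)]{FGP}. It is written there as $\tr(C_eRC_e^T)+\sum_j\tr(RM_{e,j}RM_{e,j})$, with $C_e=[\,C\ \ {-\wh C}\,]$, $M_{e,j}=\diag(M_j,-\wh M_j)$, and
\[
R=\begin{bmatrix}P^{(K)}&X^{(K)}\\(X^{(K)})^T&\wh P^{(K)}\end{bmatrix}.
\]
When the blocks are multiplied out, the diagonal blocks of $R$ contribute $f(\sS,\sS)$ and $f(\hS,\hS)$, and the off-diagonal blocks contribute $-2f(\sS,\hS)$.
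\end{remark}

For completeness, we verify that $\sJ$ is the squared $\sH_2$ error for stable systems; compare \cite[Theorem~4.2]{FGPfull} and \cite[Lemma~4.2]{FGP}. This gives $\sJ$ its meaning, but it is not needed for the calculation in Section~\ref{sec:opt}.

\begin{definition}[{cf.\ \cite[Definition~4.1]{FGP}}]
Let $F_1(t_1)=e^{At_1}B$ and $F_i(t_1,\dots,t_i)=e^{At_i}[\,N_1F_{i-1}\ \cdots\ N_mF_{i-1}\,]$ for $i\ge2$. The \emph{polynomial BQO system} $\sS^K$ is the part of the Volterra series of \eqref{eq:BQO} with the kernels
\[
CF_i(t_1,\dots,t_i)\quad\text{and}\quad F_l(s_1,\dots,s_l)^TM_jF_i(t_1,\dots,t_i),
\qquad 1\le i,l\le K,\quad 1\le j\le p.
\]
For stable $A$ and $\wh A$, the inner product $\langle\sS^K,\hS^K\rangle_{\sH_2}$ is the sum of the $L^2$ inner products of corresponding kernels, with all time variables ranging over $[0,\infty)$.
\end{definition}

In \cite{FGP}, the matrix $F_l^TM_jF_i$ is stored as the row $\vect(M_j)^T(F_i\otimes F_l)$, which has the same entries.

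\begin{lemma}\label{lem:ip}
If $A$ and $\wh A$ are stable, then $\langle\sS^K,\hS^K\rangle_{\sH_2}=f(\sS,\hS)$. Consequently, $\sJ(\hS)=\|\sS^K-\hS^K\|_{\sH_2}^2$.
\end{lemma}

\begin{proof}
By stability, $Y=\int_0^\infty e^{At}We^{\wh A^Tt}\,dt$ solves $AY+Y\wh A^T+W=0$ for every $W\in\R^{n\times r}$. Since $F_1\wh F_1^T=e^{At_1}B\wh B^Te^{\wh A^Tt_1}$ and $F_i\wh F_i^T=e^{At_i}\bigl(\sum_kN_kF_{i-1}\wh F_{i-1}^T\wh N_k^T\bigr)e^{\wh A^Tt_i}$, induction shows that the integral of $F_i\wh F_i^T$ is $X_i$. Moreover,
\[
\ip{CF_i}{\wh C\wh F_i}=\ip{CF_i\wh F_i^T}{\wh C},\qquad
\ip{F_l^TM_jF_i}{\wh F_l^T\wh M_j\wh F_i}=\ip{(F_l\wh F_l^T)^TM_jF_i\wh F_i^T}{\wh M_j}.
\]
The factors with index $l$ and with index $i$ depend on separate variables, so these expressions integrate to $\ip{CX_i}{\wh C}$ and $\ip{X_l^TM_jX_i}{\wh M_j}$. Summation gives \eqref{eq:f}, and expanding the squared norm gives \eqref{eq:J}.
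\end{proof}

\section{$\sH_2$ optimality for polynomial BQO systems}\label{sec:opt}

We can now state and prove the optimality conditions.

\begin{theorem}[{\cite[Theorem~4.4]{FGP}}]\label{thm:main}
Let $K\ge1$, and let $\sS$ and $\hS$ be BQO systems that satisfy \eqref{eq:ass}. Let $X_i$, $\Pi_i$, $\wh P_i$, $\Psi_i$ be as in Section~\ref{sec:sylv}. If $\hS$ is a local minimizer of $\sJ$ among the BQO systems of order $r$, then
\begin{subequations}\label{eq:cond}
\begin{align}
0&=\sum_{i=1}^K\bigl(\Psi_{K-i+1}\wh P^{(i)}-\Pi_{K-i+1}^TX^{(i)}\bigr),\label{eq:condA}\\
0&=\sum_{i=1}^K\bigl(\Psi_{K-i+1}\wh B-\Pi_{K-i+1}^TB\bigr),\label{eq:condB}\\
0&=\sum_{i=1}^{K-1}\bigl(\Psi_{K-i}\wh N_k\wh P^{(i)}-\Pi_{K-i}^TN_kX^{(i)}\bigr),\qquad k=1,\dots,m,\label{eq:condN}\\
0&=\wh C\wh P^{(K)}-CX^{(K)},\label{eq:condC}\\
0&=\wh P^{(K)}\wh M_j\wh P^{(K)}-(X^{(K)})^TM_jX^{(K)},\qquad j=1,\dots,p.\label{eq:condM}
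\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Let $\hS_\varepsilon$ arise from $\hS$ by adding $\varepsilon$ times arbitrary matrices $\Delta_A$, $\Delta_B$, $\Delta_{N_k}$, $\Delta_C$, $\Delta_{M_j}=\Delta_{M_j}^T$ to $\wh A$, $\wh B$, $\wh N_k$, $\wh C$, $\wh M_j$. A prime denotes $d/d\varepsilon$ at $\varepsilon=0$. Since $f$ is symmetric, $f(\hS_\varepsilon,\hS_\varepsilon)'=2f(\hS,\hS_\varepsilon)'$, and so
\begin{equation}\label{eq:polar}
\tfrac12\,\sJ(\hS_\varepsilon)'=f(\hS,\hS_\varepsilon)'-f(\sS,\hS_\varepsilon)'.
\end{equation}
The first term is the special case $\sS=\hS$ of the second, so we compute only the second. As $M_j$ and $\wh M_j$ are symmetric, the product rule in \eqref{eq:f} gives
\begin{equation}\label{eq:df}
f(\sS,\hS_\varepsilon)'=\ip{G}{(X^{(K)})'}+\ip{CX^{(K)}}{\Delta_C}+\sum_{j=1}^p\ip{(X^{(K)})^TM_jX^{(K)}}{\Delta_{M_j}}.
\end{equation}

Consider the operator $\sL$ and its adjoint,
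\[
\sL Y=AY+Y\wh A^T+z\sum_{k=1}^mN_kY\wh N_k^T,\qquad
\sL^*Y=A^TY+Y\wh A+z\sum_{k=1}^mN_k^TY\wh N_k.
\]
Comparing powers of $z$, we see that \eqref{eq:XPi} says $\sL\bX=-B\wh B^T$ and $\sL^*\bPi=-G$. Differentiating the first equation coefficientwise yields $-\sL\bX'=\bX\Delta_A^T+B\Delta_B^T+z\sum_kN_k\bX\Delta_{N_k}^T$. Hence
\begin{equation}\label{eq:key}
\ip{G}{\bX'}=\ip{\bPi}{-\sL\bX'}
=\ip{\bPi^T\bX}{\Delta_A}+\ip{\bPi^TB}{\Delta_B}+\sum_{k=1}^m\ip{z\,\bPi^TN_k\bX}{\Delta_{N_k}}.
\end{equation}

Now apply $[\,\cdot\,]_K$. The left-hand side becomes $\ip{G}{(X^{(K)})'}$, the first term of \eqref{eq:df}. Thus the gradients of $f(\sS,\cdot)$ with respect to $\wh A$, $\wh B$, $\wh N_k$, $\wh C$, $\wh M_j$ are
\[
[\bPi^T\bX]_K,\qquad[\bPi^TB]_K,\qquad[z\,\bPi^TN_k\bX]_K,\qquad CX^{(K)},\qquad(X^{(K)})^TM_jX^{(K)}.
\]
For $\sS=\hS$ we have $\bX=\bP$ and $\bPi^T=\bPsi$, and this list becomes
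\[
[\bPsi\bP]_K,\qquad[\bPsi\wh B]_K,\qquad[z\,\bPsi\wh N_k\bP]_K,\qquad\wh C\wh P^{(K)},\qquad\wh P^{(K)}\wh M_j\wh P^{(K)}.
\]
The last entry of each list is symmetric, so the restriction to symmetric $\Delta_{M_j}$ loses nothing. By \eqref{eq:polar}, the two lists agree at a local minimizer. Written out with \eqref{eq:product}, this is \eqref{eq:cond}.
\end{proof}

Minimality entered only at the end. For any pair satisfying \eqref{eq:ass}, the right-hand sides of \eqref{eq:cond} are the gradients of $\frac12\sJ$, so the conditions characterize the stationary points of $\sJ$. We close by comparing them with the untruncated case.

\begin{remark}\label{rem:full}
Put $z=1$, and assume, in place of \eqref{eq:ass}, that the generalized Sylvester operator $\sL$ is invertible for each of the pairs $(\sS,\sS)$, $(\sS,\hS)$, and $(\hS,\hS)$. Let $X$ solve $\sL X=-B\wh B^T$, use $X$ for $X^{(K)}$ in $f$ and $G$, and let $\Pi$ solve $\sL^*\Pi=-G$. Write $\wh P$ and $\Psi$ for these matrices when $\sS=\hS$. Then $\sJ$ is the expression for the untruncated squared $\sH_2$ error in \cite[Corollary~4.4]{FGPfull}. The function $f$ is again symmetric and differentiable, and $\wh P$ and $\Psi$ are symmetric, for the same reasons as before. So the proof above applies with matrices in place of series and without the brackets. At a local minimizer it gives
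\[
\Psi\wh P=\Pi^TX,\quad
\Psi\wh B=\Pi^TB,\quad
\Psi\wh N_k\wh P=\Pi^TN_kX,\quad
\wh C\wh P=CX,\quad
\wh P\wh M_j\wh P=X^TM_jX,
\]
which are the conditions of \cite[Theorem~5.1]{FGPfull}. No limit $K\to\infty$ is involved.
\end{remark}

\section{Conclusion}

We derived the truncated $\sH_2$ optimality conditions for BQO systems from the symmetry of the inner product and the single identity \eqref{eq:key}, assuming only unique solvability of the equations in the statement. The proof also accounts for the form of the conditions. Their two halves are one gradient evaluated at two systems, and the sums with reversed indices are truncated products of generating series.

\end{document}
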